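# A short proof of non-iid quantum state certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of certifying the average $\rho_{\rm avg}$ of $d$-dimensional quantum states $\rho_1,\dots,\rho_T$ from a single copy of each. De Palma, Fanizza, Mowry, and O'Donnell (2025) gave a tolerant test in Bures $\chi^2$-divergence against any known state $\sigma$, and deduced that $T=O(d/\epsilon^2)$ suffices for trace distance $\epsilon$. We prove their theorem in full, for the same observable, by a short self-contained argument. Two elementary operator inequalities show that one *linear* function of the input, $\operatorname{Tr}[\sigma^{-1}\rho_{\rm avg}]$, controls both bias and variance. The proof needs no Efron–Stein inequality, no cancellation between separately estimated moments, and no estimate quoted from the iid case.

## 1 Introduction

In *state certification*, one knows a hypothesis state $\sigma\in\mathbb C^{d\times d}$ and must decide whether an unknown state is close to it. Given identical copies of the unknown state, $\Theta(d/\epsilon^2)$ are necessary and sufficient to separate equality from trace distance exceeding $\epsilon$ [OW15, BOW19].

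**Non-identical sources.** Suppose instead that the input is $\varrho=\rho_1\otimes\cdots\otimes\rho_T$ with arbitrary factors, and that the state to be certified is $\rho_{\rm avg}=\frac1T\sum_t\rho_t$. Garg, Pabbaraju, Shiragur, and Valiant [GPSV23] studied the classical version of this problem. De Palma, Fanizza, Mowry, and O'Donnell [DFMO25] showed that in the quantum version, the iid bound holds with only one copy from each source.

**The prior proof.** Their test measures a two-body observable, and most of the work goes into bounding its variance. They first prove a quantum Efron–Stein inequality, which bounds the variance by a difference of two sums. They then expand both sums around the iid expression, tracking the terms with repeated indices closely enough that the leading parts cancel. Three estimates from [BOW19, Props. 6.13–6.15] bound what remains. Our purpose is to show that these steps can be dispensed with.

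## 2 Our results and methods

We give a new proof of the following theorem. Below, "whp" means with probability at least $.99$, and $T\gg f$ means $T\ge Kf$ for a sufficiently large universal constant $K$.

**Theorem 2.1** ([DFMO25, Thm. 2.4]; proved in Section 7). *Let $\sigma$ be a $d$-dimensional state with least eigenvalue $\gamma$. Given $\varrho=\rho_1\otimes\cdots\otimes\rho_T$, one can distinguish whp:*

1. *$D_{\chi^2}(\rho_{\rm avg}\|\sigma)\le .99\theta$ from $D_{\chi^2}(\rho_{\rm avg}\|\sigma)>\theta$, when $T\gg\max\{d/\theta,\ \sqrt{d/(\theta\gamma)}\}$;*
2. *$\rho_{\rm avg}=\sigma$ from $D_{\rm tr}(\rho_{\rm avg},\sigma)>\epsilon$, when $T\gg d/\epsilon^2$.*

Part 1 is vacuous if $\theta\gamma=0$. Part 2 allows $\sigma$ of any rank.

### 2.1 A one-parameter error bound

Put $\mu=D_{\chi^2}(\rho_{\rm avg}\|\sigma)$ and $\kappa=\operatorname{Tr}[\sigma^{-1}\rho_{\rm avg}]$. We show that the observable $M$ used in [DFMO25] satisfies

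$$
\mathbf E_\varrho[(M-\mu)^2]\le 8\mu\,\frac{\kappa}{T}+9\Big(\frac{\kappa}{T}\Big)^2. \tag{1}
$$

Cauchy–Schwarz gives $\kappa\le d+\sqrt{d\mu/\gamma}$, and Chebyshev's inequality then gives the theorem.

### 2.2 A technical tool: domination by $\sigma^{-1}$

In the variance of $M$, the terms that overlap in a given register add up to at most the variance of a single one-body observable. Hence only expectations of *squares* need bounding. We dominate each square, as an operator, by a multiple of $\sigma^{-1}$ or $\sigma^{-1}\otimes\sigma^{-1}$.

**Why do non-identical sources cost nothing?** After this domination, register $t$ contributes the positive weight $\kappa_t=\operatorname{Tr}[\sigma^{-1}\rho_t]$. These weights sum to exactly $T\kappa$, however different the $\rho_t$ are. So we never have to compare $\varrho$ with $\rho_{\rm avg}^{\otimes T}$.

## 3 Related work

**Quantum state certification.** The observable, up to normalization, is due to Bădescu, O'Donnell, and Wright [BOW19]. So are the use of depolarizing noise to remove $\gamma$ and the AM–GM step in Lemma 6.2(a). The quantity $\kappa$, the bound $\kappa\le d+\sqrt{d\mu/\gamma}$, and their use for the *bias* appear in the proof of [DFMO25, Lem. 8.5]. Our contribution is the variance argument of Section 7.3, where Lemma 6.2(b) lets the same quantity control the overlapping terms. The comparison of trace norm with $\chi^2$-divergence in Corollary 7.2 is known [TKR+10], and mixing equally with the uniform distribution is a familiar classical step [Gol20]. We prove what we use from all these sources.

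**U-statistics.** Sorting covariances by the overlap of their index sets goes back to Hoeffding [Hoe48]. Guţă and Butucea [GB10] developed the quantum theory for iid states. More recently, Dasgupta, Warsi, and Chatterjee [DWC26] applied it to Bures $\chi^2$ estimation, and Svetlichnyy [Sve26] analyzed a related statistic for independence testing by an overlap expansion. Both of these works concern identical copies.

## 4 Future directions, and paper outline

Our argument uses only second moments. It would be interesting to know whether domination by $\sigma^{-1}$ also gives exponential tails for $M$. The usual majority vote does not directly apply here, since different batches can have different averages.

**Outline of the paper.** Section 5 fixes notation, Section 6 proves the two operator inequalities, and Section 7 proves Theorem 2.1. Section 8, which is not needed for that theorem, applies the same calculation to two unknown sources.

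## 5 Preliminaries

**Notation 5.1.** For a state $\tau$, let $\mathbf E_\tau[X]=\operatorname{Tr}[\tau X]$, $\mathbf{Cov}_\tau[X,Y]=\mathbf E_\tau[XY]-\mathbf E_\tau[X]\mathbf E_\tau[Y]$, and $\mathbf{Var}_\tau[X]=\mathbf{Cov}_\tau[X,X]$. Covariance is bilinear, possibly complex, and unchanged by adding multiples of $I$ to its arguments. For Hermitian $X$ we have $0\le\mathbf{Var}_\tau[X]\le\mathbf E_\tau[X^2]$.

### 5.1 Quantum distances and divergences

Except in Corollary 7.2, $\sigma$ has full rank. We work in a basis where $\sigma=\operatorname{diag}(q_1,\dots,q_d)$, and set $q_{ij}=(q_i+q_j)/2$.

**Notation 5.2.** For Hermitian $A,B$, define

$$
\Omega(A)_{ij}=\frac{A_{ij}}{q_{ij}},\qquad \langle A,B\rangle_\sigma=\operatorname{Tr}[A\,\Omega(B)],\qquad \|A\|_\sigma^2=\langle A,A\rangle_\sigma=\sum_{i,j}\frac{|A_{ij}|^2}{q_{ij}}.
$$

The matrix $\Omega(A)$ is Hermitian, $\Omega(\sigma)=I$, and $\langle\cdot,\cdot\rangle_\sigma$ is a real inner product. The *Bures $\chi^2$-divergence* is $D_{\chi^2}(\tau\|\sigma)=\|\tau-\sigma\|_\sigma^2$, and the *trace distance* is $D_{\rm tr}(\tau,\sigma)=\frac12\|\tau-\sigma\|_1$.

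Since $\langle A,\sigma\rangle_\sigma=\operatorname{Tr}A$, any two states $\tau,\tau'$ satisfy

$$
\langle\tau-\sigma,\tau'-\sigma\rangle_\sigma=\langle\tau,\tau'\rangle_\sigma-1. \tag{2}
$$

**Fact 5.3.** *For Hermitian $A,X$, we have $\operatorname{Tr}[\sigma\,\Omega(A)^2]=\|A\|_\sigma^2$ and $\operatorname{Tr}[AX]\le\|A\|_\sigma\sqrt{\operatorname{Tr}[\sigma X^2]}$.*

*Proof.* As $|X_{ij}|=|X_{ji}|$, we have $\operatorname{Tr}[\sigma X^2]=\sum_{i,j}q_{ij}|X_{ij}|^2$. Substituting $X=\Omega(A)$ gives the first claim, and Cauchy–Schwarz gives the second. ∎

### 5.2 The Chebyshev argument

**Lemma 5.4.** *Let $\mu\ge0$, $\theta>0$, and $m=\max\{\mu,\theta\}$. If a real random variable $\mathbf M$ has $\mathbf E[(\mathbf M-\mu)^2]\le 2\cdot10^{-7}m^2$, then comparing $\mathbf M$ with $.995\theta$ distinguishes $\mu\le.99\theta$ from $\mu>\theta$ whp.*

*Proof.* In either case, a wrong answer requires $|\mathbf M-\mu|\ge.005m$. This has probability at most $2\cdot10^{-7}/(.005)^2<.01$. ∎

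## 6 Domination by $\sigma^{-1}$

**Definition 6.1** ([BOW19]). On $\mathbb C^d\otimes\mathbb C^d$, let

$$
C=\sum_{i,j}\frac{|j\rangle\langle i|\otimes|i\rangle\langle j|}{q_{ij}}.
$$

This operator is Hermitian and symmetric in its two registers. We write $C_{st}=C_{ts}$ for $C$ acting on registers $s\neq t$.

Averaging the second register of $C$ against a state $\tau$ leaves the operator $\sum_{i,j}|j\rangle\langle i|\,\tau_{ji}/q_{ij}=\Omega(\tau)$ on the first. In a product state, distinct registers can be averaged separately. So for distinct $r,s,t$,

$$
\mathbf E_\varrho[C_{ts}]=\mathbf E_{\rho_t}[\Omega(\rho_s)]=\langle\rho_t,\rho_s\rangle_\sigma,\qquad
\mathbf E_\varrho[C_{ts}C_{tr}]=\mathbf E_{\rho_t}[\Omega(\rho_s)\Omega(\rho_r)]. \tag{3}
$$

**Lemma 6.2.** *In the positive semidefinite order:*

*(a) $C^2\preceq\sigma^{-1}\otimes\sigma^{-1}$;*

*(b) $\Omega(A)^2\preceq\|A\|_\sigma^2\,\sigma^{-1}$ for every Hermitian $A$.*

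*Proof.* (a) Both sides are diagonal. Their entries at $|ij\rangle$ satisfy $1/q_{ij}^2\le1/(q_iq_j)$ by AM–GM.

(b) The matrix $\sigma^{1/2}\Omega(A)^2\sigma^{1/2}$ is positive semidefinite, and its trace is $\|A\|_\sigma^2$ by Fact 5.3. Hence it is at most $\|A\|_\sigma^2I$. Now conjugate by $\sigma^{-1/2}$. ∎

## 7 General hypothesis testing

### 7.1 Proof statements

We restate the two parts of Theorem 2.1 with the unoptimized constant $K=10^8$.

**Theorem 7.1.** *Let $\theta>0$, and let $\sigma$ have least eigenvalue $\gamma>0$. If $T\ge K\max\{d/\theta,\sqrt{d/(\theta\gamma)}\}$, then a measurement of $\varrho$ distinguishes $D_{\chi^2}(\rho_{\rm avg}\|\sigma)\le.99\theta$ from $D_{\chi^2}(\rho_{\rm avg}\|\sigma)>\theta$ whp.*

**Corollary 7.2.** *Let $\epsilon>0$, and let $\sigma$ be any state. If $T\ge2Kd/\epsilon^2$, then a measurement of $\varrho$ distinguishes $\rho_{\rm avg}=\sigma$ from $D_{\rm tr}(\rho_{\rm avg},\sigma)>\epsilon$ whp.*

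*Proof.* We may assume $\epsilon\le1$. Apply the channel $\tau\mapsto\tau'=\frac12\tau+\frac{I}{2d}$ to each register. The new hypothesis $\sigma'$ has least eigenvalue at least $1/(2d)$, and the new average differs from it by $A=\frac12(\rho_{\rm avg}-\sigma)$.

In the first case $A=0$. In the second, Fact 5.3 with $X=\operatorname{sign}(A)$ gives $\|A\|_{\sigma'}\ge\|A\|_1>\epsilon$. So we apply Theorem 7.1 to $\sigma'$ with $\theta=\epsilon^2$. Its hypothesis holds because $\max\{d/\epsilon^2,\sqrt2\,d/\epsilon\}\le2d/\epsilon^2$. ∎

### 7.2 Outline of the proof, and the bias bound

The test measures

$$
M=\frac{2}{T^2}\sum_{s<t}H_{st},\qquad\text{where } H_{st}=C_{st}-I.
$$

**Notation 7.3.** Let $\Delta_t=\rho_t-\sigma$ and $\kappa_t=\operatorname{Tr}[\sigma^{-1}\rho_t]>0$. Let $\Delta$ and $\kappa$ be their averages over $t$, and let $\mu=\|\Delta\|_\sigma^2=D_{\chi^2}(\rho_{\rm avg}\|\sigma)$.

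By (2) and Lemma 6.2(a),

$$
\|\Delta_t\|_\sigma^2\le\langle\rho_t,\rho_t\rangle_\sigma=\mathbf E_{\rho_t\otimes\rho_t}[C]\le\sqrt{\mathbf E_{\rho_t\otimes\rho_t}[C^2]}\le\kappa_t. \tag{4}
$$

**Proposition 7.4.** $\ |\mathbf E_\varrho[M]-\mu|\le\kappa/T$.

*Proof.* By (2) and (3), $\mathbf E_\varrho[H_{st}]=\langle\Delta_s,\Delta_t\rangle_\sigma$. Summing gives $\mathbf E_\varrho[M]=\mu-T^{-2}\sum_t\|\Delta_t\|_\sigma^2$. Now apply (4). ∎

The variance bound is proved in Section 7.3.

**Proposition 7.5.** $\ \mathbf{Var}_\varrho[M]\le8\mu\kappa/T+8\kappa^2/T^2$.

*Proof of Theorem 7.1.* Adding the squared bias to the variance gives (1). Fact 5.3 with $X=\sigma^{-1}$ gives

$$
\kappa=d+\operatorname{Tr}[\Delta\sigma^{-1}]\le d+\sqrt{\mu\operatorname{Tr}[\sigma^{-1}]}\le d+\sqrt{d\mu/\gamma}. \tag{5}
$$

With $m=\max\{\mu,\theta\}$, the hypothesis on $T$ therefore yields $\kappa/T\le(\theta+\sqrt{\mu\theta})/K\le2m/K$. By (1), the mean squared error is at most $(16/K+36/K^2)m^2\le2\cdot10^{-7}m^2$. Lemma 5.4 completes the proof. ∎

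### 7.3 Bounding the variance

*Proof of Proposition 7.5.* Expand the variance by bilinearity. Disjoint pairs of registers have covariance zero, since $\varrho$ is a product state. The equal pairs and the pairs sharing exactly one register $t$ remain:

$$
\mathbf{Var}_\varrho\Big[\sum_{s<t}H_{st}\Big]=\sum_{s<t}\mathbf{Var}_\varrho[H_{st}]+\sum_tV_t,
\qquad V_t=\sum_{\substack{s,r\ne t\\ s\ne r}}\mathbf{Cov}_\varrho[H_{ts},H_{tr}].
$$

Here $V_t$ is a sum over ordered pairs $(s,r)$.

*Equal pairs.* Lemma 6.2(a) gives $\mathbf{Var}_\varrho[H_{st}]\le\mathbf E_\varrho[C_{st}^2]\le\kappa_s\kappa_t$.

*Pairs sharing register $t$.* Put $L_s=\Omega(\Delta_s)=\Omega(\rho_s)-I$. By (3), $\mathbf{Cov}_\varrho[H_{ts},H_{tr}]=\mathbf{Cov}_{\rho_t}[L_s,L_r]$. Hence

$$
V_t=\mathbf{Var}_{\rho_t}\Big[\sum_{s\ne t}L_s\Big]-\sum_{s\ne t}\mathbf{Var}_{\rho_t}[L_s]\ \le\ \mathbf E_{\rho_t}\big[\Omega(T\Delta-\Delta_t)^2\big]. \tag{6}
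$$

By Lemma 6.2(b) and then (4),

$$
V_t\le\kappa_t\,\|T\Delta-\Delta_t\|_\sigma^2\le2\kappa_t\,(T^2\mu+\kappa_t).
$$

*Summing.* The $\kappa_t$ are positive and add up to $T\kappa$, so

$$
\mathbf{Var}_\varrho\Big[\sum_{s<t}H_{st}\Big]\le2T^3\mu\kappa+\sum_{s<t}\kappa_s\kappa_t+2\sum_t\kappa_t^2\le2T^3\mu\kappa+2T^2\kappa^2.
$$

Multiplying by $4/T^4$ proves the proposition. ∎

This completes the proof of Theorem 2.1.

**Remark 7.6.** The eigenvalue $\gamma$ entered Theorem 7.1 only through the last step of (5). So the theorem also holds with $d/\gamma$ replaced by $\operatorname{Tr}[\sigma^{-1}]$, which is never larger.

**Remark 7.7.** For small $\mu$, the first term of Proposition 7.5 is of order $d\mu/T$, whereas [DFMO25] has $\mu/T$. This is harmless because $T\gg d/\theta$, but the finer bound also follows quickly. Let $L=\Omega(\Delta)$. Then $\Delta=\frac12(\sigma L+L\sigma)$, and $\|L\|_\infty^2\le\mu/\gamma$ by Lemma 6.2(b). Thus

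$$
\mathbf E_{\rho_{\rm avg}}[L^2]=\mu+\operatorname{Tr}[\sigma L^3]\le\mu+\mu^{3/2}/\sqrt\gamma .
$$

Using $(TL-L_t)^2\preceq2T^2L^2+2L_t^2$ in (6) now gives $\mathbf{Var}_\varrho[M]\le8(\mu+\mu^{3/2}/\sqrt\gamma)/T+8\kappa^2/T^2$. Together with (5), this implies the variance estimate of [DFMO25, Sec. 8] up to constants.

## 8 Identity testing for unknown states

Inserting signs into the same calculation recovers the two-source result.

**Theorem 8.1** ([DFMO25, Thm. 2.5]). *Let $h=\operatorname{Tr}[(\rho_{\rm avg}-\sigma_{\rm avg})^2]$. Given $\rho_1\otimes\cdots\otimes\rho_T\otimes\sigma_1\otimes\cdots\otimes\sigma_T$ with $T\gg1/\theta$, one can distinguish $h\le.99\theta$ from $h>\theta$ whp.*

*Proof.* Call the $2T$ factors $\tau_1,\dots,\tau_{2T}$. Let $e_t=1$ on the first half and $e_t=-1$ on the second. Take $\sigma=I/d$, and redefine

$$
H_{st}=e_se_t(C_{st}-I),\qquad \Delta_t=e_t(\tau_t-\sigma).
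$$

Then every $\kappa_t$ equals $d$, and $\mu=dh/4$. Since $e_t^2=1$, we still have (4), as well as

$$
\mathbf E[H_{st}]=\langle\Delta_s,\Delta_t\rangle_\sigma,\qquad
\mathbf{Var}[H_{st}]\le\kappa_s\kappa_t,\qquad
\mathbf{Cov}[H_{ts},H_{tr}]=\mathbf{Cov}_{\tau_t}[\Omega(\Delta_s),\Omega(\Delta_r)].
$$

The proofs of Propositions 7.4 and 7.5 use only these relations and Lemma 6.2(b). So (1) holds with $2T$ in place of $T$, and rescaling gives $\mathbf E[(4M/d-h)^2]\le16h/T+36/T^2$. Now apply Lemma 5.4. ∎

## References

[BOW19] C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. *STOC*, 2019. arXiv:1708.06002.

[DFMO25] G. De Palma, M. Fanizza, C. Mowry, R. O'Donnell. Non-iid hypothesis testing: from classical to quantum. arXiv:2510.06147, 2025.

[DWC26] A. Dasgupta, N. A. Warsi, P. Chatterjee. Cramér–Rao efficiency and concentration bounds for quantum U-statistics. arXiv:2609.08745, 2026.

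[GB10] M. Guţă, C. Butucea. Quantum U-statistics. *J. Math. Phys.* 51, 2010. arXiv:1004.2452.

[Gol20] O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. In *Computational Complexity and Property Testing*, Springer, 2020.

[GPSV23] S. Garg, C. Pabbaraju, K. Shiragur, G. Valiant. Testing with non-identically distributed samples. Preprint, 2023.

[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[OW15] R. O'Donnell, J. Wright. Quantum spectrum testing. *STOC*, 2015.

[Sve26] P. Svetlichnyy. Quantum and classical independence testing in Hellinger distance and mutual information. arXiv:2612.33670, 2026.

[TKR+10] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf, F. Verstraete. The $\chi^2$-divergence and mixing times of quantum Markov processes. *J. Math. Phys.* 51, 2010.
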